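# Bottleneck Times Determine the Performance of Second-Order Consensus Networks with Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of a network are responsible for the steady-state variance of noisy second-order consensus. The $k$th *bottleneck time* $T_k$ is the largest value of size times effective resistance that $k+1$ disjoint regions of the network can all attain. We prove that, on every weighted graph, the total variance equals $\sum_kT_k^2$ up to universal constants. More generally, the reciprocal Laplacian eigenvalues and the bottleneck times have comparable $\ell_p$ norms, uniformly in $p\ge1$. Thus the logarithmic loss in higher-order Cheeger inequalities, unavoidable for a single eigenvalue, disappears in these sums. Bottleneck times also determine every moment of the vertex and pairwise variances. This yields a sharp substitute for Rayleigh's monotonicity law: adding links raises the mean variance of the $s$ worst of $N$ vertices by a factor of at most $O(1+\log(N/s))$. Finally, we show that a spatial scale-free random network has bounded second-order variance per vertex exactly when its degree exponent $\gamma\in(2,3)$ is at most $5/2$.

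**Index Terms:** Second-order consensus, network coherence, biharmonic distance, effective resistance, higher-order Cheeger inequality, scale-free networks

## I. Introduction

Consensus protocols are used to hold vehicles in formation, synchronize clocks, and balance loads. Under persistent noise the agents never agree exactly, and the size of their disagreement depends on the communication graph [2].

For first-order protocols this dependence is described by effective resistance [3]. The description is useful because resistance can be estimated from the layout of a network. It also obeys Rayleigh's law: it never increases when links are added or strengthened.

For second-order protocols, Yi, Yang, Zhang, and Patterson [1] showed that the variances are given by biharmonic distances. They evaluated these on four families of graphs, and left general and random networks to future work. Their formulas are exact but spectral, and do not say which structures make the variance large. Rayleigh's law also fails: doubling one gain can multiply the variance of a vertex by a factor of order $N$.

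In this paper we give an electrical characterization that holds for all networks. A group of vertices is slow if its size times its resistance to its surroundings is large, and $T_k$ measures how slow $k+1$ disjoint groups can be. We prove three results.

1. The total variance is $\Theta(\sum_kT_k^2)$ for second-order dynamics and $\Theta(\sum_kT_k)$ for first-order dynamics, with universal constants. Disjoint slow groups are therefore the *only* obstruction to coherence.
2. Bottleneck times determine all moments of the vertex and pairwise variances up to constants. They determine the worst vertex variance up to a factor $O(\log N)$, and no quantity obeying Rayleigh's law does better.
3. In a spatial scale-free model, second-order coherence has a phase transition at degree exponent $5/2$, where first-order coherence has none.

*Related work.* Second-order coherence has been analyzed on tori [2], fractals [4], and deterministic scale-free graphs [5]. Black et al. [6] relate the biharmonic distance across a link to sparse cuts.

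The comparison of $T_1$ with the spectral gap is Maz'ya's isocapacitary inequality [7]; graph versions appear in [8], [9]. Comparisons between higher eigenvalues and families of disjoint sets were proposed by Miclo [10] and proved in [11], [12]. An isocapacitary form, with essentially our $T_k$, is in [13], and Li [14] obtained the sharp logarithmic loss for conductance. All of these bounds lose a factor that grows with $k$, so they give no criterion for bounded variance per vertex that is both necessary and sufficient. Our proof borrows two ideas. The use of the trace and positivity of the heat kernel comes from Arora, Barak, and Steurer [15], who use them to find one small set. Assigning each vertex to the largest of several random functions is as in [12].

Our example for Rayleigh's law is analogous to the sensitivity of mixing times found by Ding and Peres [16]. For hyperbolic random graphs, the spectral gap is studied in [17] and the average resistance in [18].

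Section II fixes notation. Section III defines bottleneck times and compares them with the spectrum. Sections IV and V treat second- and first-order dynamics. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Concepts and Notation

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N\ge2$ vertices, with link weights $a_{jk}>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and pseudo-inverse $L^\dagger$. The energy of $f\in\mathbb R^{\mathcal V}$ is
$$Q(f)=f^\top Lf=\sum_{\{j,k\}}a_{jk}(f_j-f_k)^2 .$$
The effective resistance between disjoint nonempty sets $A,A'$ is given by
$$1/R(A,A')=\min\{Q(f): f=1\text{ on }A,\ f=0\text{ on }A'\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $X_W$ for the principal submatrix of $X$ on $W$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

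### B. System Dynamics

The positions $x$ and velocities $v$ evolve as
$$\dot x=v,\qquad \dot v=-Lx-Lv+w, \tag{1}$$
where $w$ is a vector of independent standard white noises. Let $\bar x$ be the average position.

### C. Performance Measures

**Definition 2.1.** The *pairwise variance* $H_{\rm SO}(j,k)$ and the *vertex variance* $H_{\rm SO}(j)$ are the steady-state variances of $x_j-x_k$ and $x_j-\bar x$. The *total variance* is $H_{\rm SO}(\mathcal G)=\sum_jH_{\rm SO}(j)$.

It is shown in [1] that
$$H_{\rm SO}(j,k)=\tfrac12\|L^\dagger(e_j-e_k)\|^2,\quad H_{\rm SO}(j)=\tfrac12\|L^\dagger e_j\|^2,\quad H_{\rm SO}(\mathcal G)=\tfrac12\sum_{k\ge1}\lambda_k^{-2}. \tag{2}$$
The first norm is the biharmonic distance. The derivation only diagonalizes $L$, so it applies to weighted graphs.

**Definition 2.2.** For $1\le s\le N$, let $H^{[s]}(\mathcal G)$ be the mean of the $s$ largest vertex variances.

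Thus $H^{[1]}$ is the worst vertex variance, and $H^{[N]}=H_{\rm SO}(\mathcal G)/N$.

## III. Bottleneck Times

We give the vertices masses $m_j\ge0$, not all zero, and write $m(A)=\sum_{j\in A}m_j$.

**Definition 3.1.** The *time constant* of a nonempty set $S\subsetneq\mathcal V$ is
$$\tau_m(S)=\max_{\emptyset\ne A\subseteq S}m(A)\,R(A,\mathcal V\setminus S).$$
For $1\le k\le N-1$, the *$k$th bottleneck time* is
$$T_k(m)=\max_{S_0,\dots,S_k}\ \min_i\tau_m(S_i),$$
where the sets $S_i$ are nonempty and pairwise disjoint. We write $T_k$ for unit masses, and $T_k(W)$ when $m$ is the indicator of $W$.

Bottleneck times inherit Rayleigh's law from resistances.

Put $\operatorname{Var}_m(f)=\min_{b\in\mathbb R}\sum_jm_j(f_j-b)^2$. Let $\mu_1(m)\ge\dots\ge\mu_{N-1}(m)$ be the eigenvalues of this quadratic form relative to $Q$, on vectors modulo constants. They are continuous and nondecreasing in $m$. If $M=\operatorname{diag}(m)$ is invertible, they are the reciprocals of the nonzero eigenvalues of $M^{-1/2}LM^{-1/2}$. For unit masses, $\mu_k=1/\lambda_k$.

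We begin with Maz'ya's truncation argument [7].

**Lemma 3.1.** *If $f\ge0$ vanishes outside $S\subsetneq \mathcal V$, then $\sum_jm_jf_j^2\le12\,\tau_m(S)Q(f)$. If all masses are positive, then $\mu_1(m)\le12\,T_1(m)$.*

*Proof.* For $i\in\mathbb Z$, put $A_i=\{f\ge2^i\}$ and $f^{(i)}=\min\{(f-2^{i-1})_+,2^{i-1}\}$. The function $f^{(i)}$ equals $2^{i-1}$ on $A_i$ and vanishes outside $S$, so
$$4^{i-1}m(A_i)\le\tau_m(S)Q(f^{(i)}).$$
Along any link, the increments of the $f^{(i)}$ share a sign and sum to the increment of $f$. Hence $\sum_iQ(f^{(i)})\le Q(f)$. The first claim follows from $f^2\le3\sum_i4^i\mathbf 1_{A_i}$.

Next let $Lf=\mu_1^{-1}Mf$ with $f\neq0$. The positive and negative parts $f_\pm$ are nonzero and have disjoint supports. They satisfy
$$Q(f_\pm)\le\pm f_\pm^\top Lf=\mu_1^{-1}f_\pm^\top Mf_\pm .$$
Applying the first claim to both proves the second. ∎

The next lemma is the main step. Suppose all masses are positive. Fix $\sigma>0$ and put
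$$\mathcal L=M^{-1/2}LM^{-1/2}+\sigma I .$$
Let $n(t)$ be the largest number of nonnegative vectors $g$ with pairwise disjoint supports, each satisfying $t\,g^\top\mathcal Lg<\|g\|^2$.

**Lemma 3.2.** *Let $K$ be symmetric and entrywise nonnegative, with $0\prec K\preceq I$. For all $t>0$ and $0<\varepsilon\le1$,*
$$n(t)\ge\varepsilon\operatorname{tr}\!\big(K^2-8t\,\mathcal LK^2-2\sqrt\varepsilon\,K\big). \tag{3}$$

*Proof.* Put $f_j=Ke_j/\sqrt{K_{jj}}$. Then $f_j\ge0$ and $\|f_j\|^2=(K^2)_{jj}/K_{jj}\le1$. Form a random set $J$ by including each vertex $j$ independently with probability $\varepsilon K_{jj}$. For $j\in J$ define, entrywise,
$$g_j=\Big(f_j-\max_{i\in J\setminus\{j\}}f_i\Big)_+ ,$$
where an empty maximum is zero. The $g_j$ have disjoint supports, and $0\le g_j\le f_j$. Therefore
$$\sum_{j\in J}\big(\|g_j\|^2-t\,g_j^\top\mathcal Lg_j\big)\le n(t), \tag{4}$$
because each term is at most one and at most $n(t)$ terms are positive.

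We first bound the energies. The construction of the $g_j$ from the $f_j$ commutes with multiplication by $M^{-1/2}$. Fix a link, and let $\delta$ be the largest absolute increment along it of any $M^{-1/2}f_j$ with $j\in J$. Each $M^{-1/2}g_j$ has absolute increment at most $2\delta$, and at most two of them are nonzero at an endpoint. Their squared increments thus sum to at most $8\delta^2$. Summing over links, and using $g_j\le f_j$ for the term $\sigma I$, gives
$$\mathbb E\sum_{j\in J}g_j^\top\mathcal Lg_j\le8\,\mathbb E\sum_{j\in J}f_j^\top\mathcal Lf_j=8\varepsilon\operatorname{tr}(\mathcal LK^2). \tag{5}$$

We now bound the norms. Conditionally on $j\in J$, at every vertex $k$,
$$\mathbb E\max_{i\in J\setminus\{j\}}f_i(k)\le\Big(\sum_i\varepsilon K_{ii}f_i(k)^2\Big)^{1/2}=\sqrt{\varepsilon(K^2)_{kk}}\le\sqrt{\varepsilon K_{kk}}.$$
For $\alpha,\beta\ge0$ we have $(\alpha-\beta)_+^2\ge\alpha^2-2\alpha\beta$. With $d_k=\sqrt{K_{kk}}$, it follows that
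$$\mathbb E\sum_{j\in J}\|g_j\|^2\ge\varepsilon\big(\operatorname{tr}K^2-2\sqrt\varepsilon\,d^\top Kd\big). \tag{6}$$
Finally, $d^\top Kd\le\|d\|^2=\operatorname{tr}K$. Taking expectations in (4) and inserting (5) and (6) proves (3). ∎

**Theorem 3.3.** *For every network and all masses, $T_k(m)\le2\mu_k(m)$ for each $k$. Conversely, for every $p\ge1$,*
$$\Big(\sum_k\mu_k(m)^p\Big)^{1/p}\le C\Big(\sum_kT_k(m)^p\Big)^{1/p}, \tag{7}$$
*where $C$ does not depend on the network, the masses, or $p$.*

*Proof.* Both $\mu_k$ and $T_k$ are continuous in $m$, so we may assume that all masses are positive. We omit $m$ from the notation.

Take sets $A_i\subseteq S_i$ attaining $T_k$, and let $f_i$ be the minimizer defining $R(A_i,\mathcal V\setminus S_i)$. Then $f_i^\top Mf_i\ge T_kQ(f_i)$. Each link meets at most two of the supports, so
$$Q\Big(\sum_ib_if_i\Big)\le2\sum_ib_i^2Q(f_i).$$
Hence $Q(f)\le(2/T_k)f^\top Mf$ on a space of dimension $k+1$. The min–max principle gives $T_k\le2\mu_k$.

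For (7), take $\sigma=1/\mu_1$. Then $n(t)=0$ for $t\ge\mu_1$. If $n(t)\ge k+1\ge2$, applying Lemma 3.1 to the vectors $M^{-1/2}g$ gives $t<12T_k$. Therefore
$$\int_0^\infty pt^{p-1}n(t)\,dt\le\mu_1^p+\sum_k(12T_k)^p\le2\cdot12^p\sum_kT_k^p. \tag{8}$$

Now apply Lemma 3.2 with $K=e^{-8pt\mathcal L}$ and $\sqrt\varepsilon=2^{-p-3}$. This $K$ is entrywise nonnegative because the off-diagonal entries of $\mathcal L$ are nonpositive. After integration against $pt^{p-1}dt$, an eigenvalue $\nu$ of $\mathcal L$ contributes
$$\varepsilon\int_0^\infty pt^{p-1}\Big[(1-8t\nu)e^{-16pt\nu}-2\sqrt\varepsilon\,e^{-8pt\nu}\Big]dt=\frac{\varepsilon\,\Gamma(p+1)}{(16p\nu)^p}\Big(1-\frac12-\frac14\Big)$$
to the right side of (3). Since $\Gamma(p+1)\ge(p/e)^p$, this is at least $(64e\nu)^{-p}/256$.

The eigenvalues of $\mathcal L$ are $\sigma$ and the numbers $1/\mu_k+\sigma\le2/\mu_k$. The integral in (8) is therefore at least $(128e)^{-p}\sum_k\mu_k^p/256$. This proves (7) with the constant $1536e\cdot512^{1/p}$, which is bounded for $p\ge1$. ∎

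*Remark.* Let the masses be the weighted degrees, and let $\rho_k$ be the smallest possible maximum conductance of $k+1$ disjoint sets. By Cheeger's inequality, the support of a nonzero $f\ge0$ contains a set of conductance at most $(2Q(f)/f^\top Mf)^{1/2}$. So $T_k\le2\rho_k^{-2}$, and (7) gives $\|(\mu_k)\|_p\le C\|(\rho_k^{-2})\|_p$. The sharp termwise bound [14] is $\mu_k\le C\log(k+1)\,\rho_k^{-2}$.

## IV. Bottleneck Times in Second-Order Consensus Dynamics with Disturbances

### A. Total Variance

Theorem 3.3 with unit masses and $p=2$, together with (2), gives our first result.

**Theorem 4.1.** *For every network with dynamics (1),*
$$\frac18\sum_{k=1}^{N-1}T_k^2\le H_{\rm SO}(\mathcal G)\le C\sum_{k=1}^{N-1}T_k^2 .$$

A family of networks thus has bounded variance per vertex if and only if $\sum_kT_k^2=O(N)$. The biharmonic Kirchhoff index of [1], which equals $2NH_{\rm SO}(\mathcal G)$, is comparable to $N\sum_kT_k^2$.

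### B. Vertex Variance

To see how the variance is distributed, we place the mass on subsets.

**Definition 4.1.** The *bottleneck profile* of $\mathcal G$ is
$$B(s)=\max_{|W|\ge s}\frac1{|W|}\sum_kT_k(W)^2,\qquad1\le s\le N.$$

The profile is nonincreasing in $s$ and obeys Rayleigh's law. It controls the principal submatrices of $Y=(L+\lambda_1I)^{-1}$, as follows.

**Lemma 4.2.** *Every nonempty $W$ satisfies $\|Y_W\|_F^2\le C|W|\,B(|W|)$.*

*Proof.* Put $s=|W|$ and $X=(L^\dagger)_W$. We have $0\preceq Y\preceq L^\dagger+\mathbf 1\mathbf 1^\top/(N\lambda_1)$, so
$$\|Y_W\|_F\le\|X\|_F+s/(N\lambda_1).$$
By Lemma 3.1, the square of the last term is at most $144\,sT_1^2/N\le144\,sB(s)$.

Let $\Pi$ be the projection of $\mathbb R^W$ orthogonal to the constants, and write $X=Z^\top Z$. Splitting $ZZ^\top=Z\Pi Z^\top+Z(I-\Pi)Z^\top$ gives
$$\|X\|_F\le\|\Pi X\Pi\|_F+\mathbf 1^\top X\mathbf 1/s. \tag{9}$$
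The nonzero eigenvalues of $\Pi X\Pi$ are the nonzero $\mu_k(\mathbf 1_W)$. The first term therefore equals $\|\mu(\mathbf 1_W)\|_2$.

For the second term, let $\phi=L^\dagger\mathbf 1_W/s$ and $r=Q(\phi)$. The mean of $\phi$ on $W$ is $r$, and the second term equals $sr$. Since $\phi$ sums to zero, it has nonpositive mean on some set $W'$ of size $s$. Put $U=W\cup W'$. By Cauchy–Schwarz,
$$sr\le(\mathbf 1_W-\mathbf 1_{W'})^\top\phi\le\sqrt{2s\operatorname{Var}_{\mathbf 1_U}(\phi)}\le\sqrt{2s\,\mu_1(\mathbf 1_U)\,r}.$$
Hence $sr\le2\mu_1(\mathbf 1_U)$, and (9) gives $\|X\|_F\le3\|\mu(\mathbf 1_U)\|_2$. As $s\le|U|\le2s$, Theorem 3.3 gives $\|X\|_F^2\le CsB(s)$. ∎

**Theorem 4.3.** *For every network with dynamics (1) and every $1\le s\le N$,*
$$\frac18B(s)\le H^{[s]}(\mathcal G)\le C\Big(B(s)+\sum_{i=s+1}^N\frac{B(i)}i\Big). \tag{10}$$

*Proof.* If $|W|\ge s$, then Theorem 3.3 and (2) give
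$$\sum_kT_k(W)^2\le4\|(L^\dagger)_W\|_F^2\le8\sum_{j\in W}H_{\rm SO}(j)\le8|W|H^{[s]}.$$
This is the lower bound.

For the upper bound, define $\psi_W(j)=\sum_{k\in W}Y_{jk}^2$ for nonempty $W$. If $j\notin W$, the identity $(L+\lambda_1I)Y=I$ expresses the vector $(Y_{jk})_{k\in W}$ as a combination of the corresponding vectors at the neighbors of $j$. The coefficients are nonnegative and sum to less than one. Hence $\psi_W$ attains its maximum on $W$.

By Lemma 4.2 and Markov's inequality, $W$ has a subset $W^\circ$ of size at least $|W|/2$ on which $\psi_W\le CB(|W|)$. Since $\psi_{W^\circ}\le\psi_W$, the maximum principle for $W^\circ$ gives
$$\psi_{W^\circ}(j)\le CB(|W|)\quad\text{for all }j\in\mathcal V. \tag{11}$$

Let $U$ consist of the $s$ vertices of largest variance, and let $h_1\ge\dots\ge h_N$ be the values of $\psi_U$. Since $1/\lambda_k\le2/(\lambda_k+\lambda_1)$ for $k\ge1$,
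$$sH^{[s]}\le2\sum_{j\in U}(Y^2)_{jj}=2\sum_{i=1}^Nh_i. \tag{12}$$
Let $W_i$ be the set of vertices carrying $h_1,\dots,h_i$. Lemma 4.2 gives
$$h_1+\dots+h_s\le\|Y_{U\cup W_s}\|_F^2\le CsB(s).$$
For $i>s$, the symmetry of $Y$ and (11) give
$$\frac i2\,h_i\le\sum_{k\in W_i^\circ}\psi_U(k)=\sum_{j\in U}\psi_{W_i^\circ}(j)\le CsB(i).$$
Substituting these two bounds into (12) completes the proof. ∎

We obtain a substitute for Rayleigh's law, which Section VI-B shows to be sharp.

**Theorem 4.4.** *If $\mathcal G'$ is obtained from $\mathcal G$ by adding links or increasing weights, then*
$$H^{[s]}(\mathcal G')\le C\big(1+\log(N/s)\big)H^{[s]}(\mathcal G).$$

*Proof.* For $i\ge s$ we have $B_{\mathcal G'}(i)\le B_{\mathcal G}(s)\le8H^{[s]}(\mathcal G)$. Apply (10) to $\mathcal G'$. ∎

### C. Pairwise Variance

The logarithm disappears when we take moments.

**Theorem 4.5.** *For $1<q<\infty$, with constants depending only on $q$,*
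$$\frac1N\sum_{j,k}H_{\rm SO}(j,k)^q\ \asymp\ \sum_jH_{\rm SO}(j)^q\ \asymp\ \sum_{s=1}^NB(s)^q .$$
*For $q=1$, the first two sums are comparable to $\sum_kT_k^2$. In particular, adding links increases each of these moments by at most a factor depending on $q$.*

*Proof.* The vectors $L^\dagger e_j$ sum to zero, so (2) gives
$$H_{\rm SO}(j)\le\frac1N\sum_kH_{\rm SO}(j,k),\qquad H_{\rm SO}(j,k)\le2H_{\rm SO}(j)+2H_{\rm SO}(k). \tag{13}$$
With Jensen's inequality, this proves the first comparison for all $q\ge1$. The case $q=1$ then follows from Theorem 4.1.

For $q>1$, the inequalities of Hardy and Copson [21] state that the maps $b\mapsto(s^{-1}\sum_{i\le s}b_i)_s$ and $b\mapsto(\sum_{i\ge s}b_i/i)_s$ have norms at most $q/(q-1)$ and $q$ on $\ell_q$. The first gives $\sum_s(H^{[s]})^q\asymp\sum_jH_{\rm SO}(j)^q$. The second, with (10), gives $\sum_s(H^{[s]})^q\asymp\sum_sB(s)^q$. ∎

## V. Bottleneck Times in First-Order Consensus Dynamics with Disturbances

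The first-order system $\dot x=-Lx+w$ has total variance $H_{\rm FO}(\mathcal G)=\frac12\operatorname{tr}L^\dagger$ [2], [3]. By (2), this equals the weighted sum of the second-order pairwise variances over the links, an identity also found in [6]. Theorem 3.3 with $p=1$ gives the following.

**Theorem 5.1.** *For every network,*
$$H_{\rm FO}(\mathcal G)=\sum_{\{j,k\}}a_{jk}H_{\rm SO}(j,k)\asymp\sum_kT_k .$$

The same bottlenecks therefore govern both protocols. Each contributes its time constant in the first-order system, and the square of that constant in the second-order system.

## VI. Analytical Examples

### A. Hypercube

Inequality (7) does not hold term by term, as is known from [11]. On the $n$-dimensional hypercube, $\lambda_n=2$. Gross's logarithmic Sobolev inequality [22] implies
$$Q(f)\ge\|f\|^2\log\big(N/|\operatorname{supp}f|\big).$$
Among $n+1$ disjoint sets, one has at most $N/(n+1)$ vertices. Hence $T_n\le1/\log(n+1)$, while $\mu_n=1/2$.

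### B. Star with Heavy Arms

A *group* is a set of vertices joined by links of weight $\omega$. Potentials converge as $\omega\to\infty$, so we compute with each group shorted and then fix a sufficiently large $\omega$.

No Rayleigh law holds for an individual vertex. Join a vertex $j$ by unit links to two groups of equal size. Then $L^\dagger e_j$ is $\Theta(1)$ at $j$ and $O(1/N)$ elsewhere. Doubling one of the two links opens a potential gap of about $1/4$ between the groups, so $H_{\rm SO}(j)$ rises from $\Theta(1)$ to $\Theta(N)$.

The next example shows that Theorem 4.4 is sharp.

**Proposition 6.1.** *For arbitrarily large $N$, there are a network $\mathcal G$ and a network $\mathcal G'$, obtained from it by adding links, such that for all $s$,*
$$H^{[s]}(\mathcal G)\le C,\qquad H^{[s]}(\mathcal G')\ge c\log(N/s)-C.$$

*Proof.* Fix $h\ge1$. The hub of $\mathcal G$ is a group of $4^h$ vertices at level $h$. For each $0\le k<h$ there is an arm: a path with one node at each of the levels $k,\dots,h-1$, followed by the hub. Its node at level $k$ is a group of $4^k$ vertices, and its other nodes are single vertices. Its link from level $i$ to level $i+1$ has weight $2^{(k+i)/2}$. In $\mathcal G'$, each entire level is made into one group. Note that $4^h\le N\le2\cdot4^h$.

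Let $o$ be a hub vertex. Let $\phi$ be the potential of a unit current from $j$ to $o$, with $\phi=0$ on the hub. The hub holds at least half of the vertices, so (2) gives
$$\tfrac14\|\phi\|^2\le H_{\rm SO}(j,o)\le\tfrac12\|\phi\|^2.$$

In $\mathcal G$, suppose $j$ lies on arm $k$. Then $\phi$ vanishes off that arm and is at most $4\cdot2^{-(k+i)/2}$ at its level $i$. So $\|\phi\|^2\le32$. By the triangle inequality and (13), every vertex variance is at most $64$.

In $\mathcal G'$, the total weight between levels $i$ and $i+1$ is at most $4\cdot2^i$. If $j$ is at level $r<h$, then $\phi\ge2^{-i}/4$ at each level $i$ with $r\le i<h$. Level $i$ has at least $4^i$ vertices, so $H_{\rm SO}(j,o)\ge(h-r)/64$.

Adding links does not decrease any eigenvalue, so $H_{\rm SO}(\mathcal G')\le64N$. Hub vertices have equal variance, whence $H_{\rm SO}(o)\le128$. By (13),
$$H_{\rm SO}(j)\ge(h-r)/128-128$$
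for all vertices $j$ at level $r$. Take $r=\lceil\log_4s\rceil$. If $r\ge h$, the claim is trivial. ∎

Both networks have bounded profiles, so the sum in (10) cannot be dropped. Moreover, suppose $\Phi$ is any quantity that obeys Rayleigh's law and satisfies $\Phi\le H^{[1]}\le\kappa\Phi$ on all networks of this size. Then $\kappa\ge c\log N$.

### C. Spatial Scale-Free Network

Let $N$ be a power of two, and let $2<\gamma<3$. Place the vertices on a cycle and give them independent fitnesses $\xi_j$, with $\mathbb P(\xi_j\ge x)=x^{1-\gamma}$ for $x\ge1$. Join $j$ and $k$ by a unit link when their distance along the cycle is at most $\xi_j\xi_k$.

The resulting graph contains the cycle and has degree exponent $\gamma$. It is a threshold form of scale-free percolation [19], and a lattice analogue of the hyperbolic random graph [20].

**Theorem 6.2.** *With constants depending only on $\gamma$,*
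$$\frac{\mathbb E\,H_{\rm FO}(\mathcal G)}N\asymp1,\qquad\frac{\mathbb E\,H_{\rm SO}(\mathcal G)}N\asymp\begin{cases}1,&2<\gamma\le5/2,\\[2pt] N^{2\gamma-5}/\log^2N,&5/2<\gamma<3.\end{cases}$$

The proof is in the Appendix. The bottlenecks are arcs: an arc of length $\ell$ has on average $O(\ell^{3-\gamma}\log\ell)$ outgoing links. A power-law degree distribution with $\gamma<3$ thus ensures first-order coherence in this model, but not second-order coherence.

## VII. Conclusion

On every undirected network, the total variance of second-order consensus is determined up to constants by the sizes and resistances of disjoint groups. The same holds for all moments of the vertex and pairwise variances. For the worst vertex, such a description loses a logarithmic factor, and this loss is necessary. The universal constants obtained here are large, and their best values remain open. It would also be useful to find a similar description for directed networks.

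## Appendix: Proof of Theorem 6.2

Here constants may depend on $\gamma$. Put $\theta=\gamma-2$ and $F(\ell)=\ell^\theta/\log\ell$. All lengths $\ell,b$ and scales $z$ are powers of two.

**Lemma A.1.** *Let $I$ be an arc of length $\ell\ge2$, and let $Q_I$ be the energy of the links inside it. With probability at least $1-Ce^{-\ell^c}$, every $f\in\mathbb R^I$ with zero sum satisfies $\|f\|^2\le C_0F(\ell)Q_I(f)$, where $C_0$ depends only on $\gamma$.*

*Proof.* The cycle links handle bounded $\ell$, so assume $\ell$ is large. Say that $j$ has *class* $z$ if $2z\le\xi_j<4z$. Call $(b,z)$ *admissible* if
$$b\le\ell\quad\text{and}\quad bz^{-1-\theta}\ge\ell^{\theta(1-\theta)/20}.$$
For such a pair, split $I$ into blocks of length $b$. By Chernoff's bound and a union bound, with the stated probability every block, for every admissible pair, contains at least $cbz^{-1-\theta}$ vertices of class $z$. Assume this event. On each block, let $f_{b,z}$ equal the mean of $f$ over those vertices.

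Suppose $(b,z)$ and $(b',z')$ are admissible, $z\ne z'$, and $b\le b'\le4zz'$. Within a block of length $b'$, every vertex of class $z$ is linked to every vertex of class $z'$. For completely linked sets $A,A'$, Jensen's inequality bounds the squared difference of the means by the energy between the sets divided by $|A||A'|$. Summing over blocks of length $b$ gives
$$\|f_{b,z}-f_{b',z'}\|^2\le C\,\frac{(zz')^{1+\theta}}{b'}\,Q_{z,z'}(f), \tag{14}$$
where $Q_{z,z'}$ is the energy of the links in $I$ between the two classes.

Let $z_0$ be the largest power of two not exceeding $\ell^{\theta/8}$. The pairs $(z^2,z)$ with $z_0\le z\le\sqrt\ell$ are admissible. The cycle links give
$$\|f-f_{z_0^2,z_0}\|^2\le z_0^4\,Q_I(f).$$
Apply (14) to the successive pairs $(z^2,z)$ and $(4z^2,2z)$, and sum the resulting geometric series of norms. This gives
$$\|f-f_{z^2,z}\|^2\le C\big(\ell^{\theta/2}+z^{2\theta}\big)Q_I(f),\qquad z_0\le z\le\sqrt\ell. \tag{15}$$

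Put $\delta=(1-\theta)/20$. There are at least $c\log\ell$ scales $z\in[\ell^{1/2-2\delta},\ell^{1/2-\delta}]$, and $(\ell,\ell/z)$ is admissible for each. The forms $Q_{z,\ell/z}$ involve disjoint sets of links, so one of them satisfies
$$Q_{z,\ell/z}(f)\le CQ_I(f)/\log\ell .$$
For this $z$, (14) and (15) give $\|f-f_{\ell,\ell/z}\|^2\le CF(\ell)Q_I(f)$. Since $f_{\ell,\ell/z}$ is constant and $f$ has zero sum, the lemma follows. ∎

*Upper bounds.* Divide the cycle into arcs of length $\ell$, and call an arc good if the inequality of Lemma A.1 holds on it. Consider the vectors that have zero sum on each good arc and vanish on every other arc. They satisfy $\|f\|^2\le C_0F(\ell)Q(f)$, and they form a subspace of expected codimension at most $N/\ell+CNe^{-\ell^c}$. Hence
$$\mathbb E\,\#\{k\ge1:1/\lambda_k>C_0F(\ell)\}\le CN/\ell .$$
For $\ell=N$, this set is empty except with probability $Ce^{-N^c}$. We also always have $1/\lambda_k\le N^2$ and $F(2\ell)\le2F(\ell)$. For $p=1,2$, it follows that
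$$\mathbb E\sum_{k\ge1}\lambda_k^{-p}\le C\sum_{\ell=2,4,\dots,N}\frac N\ell F(\ell)^p\le CN\sum_{i=1}^{\log_2N}\frac{2^{(p\theta-1)i}}{i^p}.$$
For $p=1$ this is $O(N)$. For $p=2$ it is $O(N)$ when $\theta\le1/2$, and $O(F(N)^2)$ when $\theta>1/2$.

*Lower bounds.* Two vertices at distance $r$ are linked with probability $r^{-1-\theta}(1+(1+\theta)\log r)$. Thus $\mathbb E\operatorname{tr}L\le CN$, and Jensen's inequality gives $\mathbb E\sum_{k\ge1}\lambda_k^{-p}\ge cN$ for $p=1,2$.

The expected number of links between two halves of the cycle is at most $CN^{1-\theta}\log N$. Testing with the vector equal to $\pm1$ on the halves gives $\mathbb E\lambda_1\le C/F(N)$. Jensen's inequality then gives $\mathbb E\lambda_1^{-2}\ge cF(N)^2$, which completes the proof. ∎
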